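# The Round Complexity of Sparse Möbius Transforms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much adaptivity is needed to learn an $s$-sparse polynomial $f:\{0,1\}^n\to\mathbb R$ of degree $d$ from evaluation queries. When the coefficients do not cancel, Erginbas, Kang, Polito and Ramchandran (2026) use polynomially many queries in $O(d^2\log n)$ rounds, and they ask whether fewer rounds suffice. For positive coefficients, which describe weighted hypergraphs and coverage functions, we determine the whole trade-off. For all $s$, $d$ and $r$, the $r$-round query complexity is, up to a factor of $\log n$,
$$d^{\Theta(1)}\,s^{\Theta(L^{1/r})},\qquad L=\log(2+d/\log s).$$
Thus $\Theta(\log\log d)$ rounds are necessary and sufficient for polynomial query complexity. For non-cancelling coefficients of both signs, the number of rounds needed is exponentially larger: it lies between $\Omega(\log d/\log\log d)$ and $O(\log d)$. We also show that no constant number of rounds suffices to reconstruct unweighted hypergraphs from polynomially many edge-count queries. All lower bounds hold for randomized algorithms.

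## 1 Introduction

A hidden hypergraph is a sparse polynomial on the Boolean cube. Each edge is a monomial, and an evaluation returns the total weight of the edges inside a chosen vertex set. Recovering the coefficients is called computing a *sparse Möbius transform*. Erginbas et al. (2026) showed that $O(sd\log(n/d))$ sequential queries suffice, provided that no nonempty set of nonzero coefficients sums to zero. This nearly matches the counting bound.

**The cost of adaptivity.** If evaluations are slow but can run in parallel, the scarce resource is the number of batches, or *rounds*. The same authors gave a second algorithm, PASMT, that uses $O(d^2\log n)$ rounds. They left open how far this number can fall while the query complexity stays polynomial.

**The role of signs.** Bin-splitting algorithms such as PASMT use their hypothesis only to conclude that a bin with sum zero is empty. They therefore treat positive and non-cancelling coefficients alike. We show that the two classes behave very differently. Positive coefficients define an inner product, and queries give entries of its Gram matrix. This lets a learner detect every linear dependence among its tests and double their order in each round. For signed coefficients, we prove that no algorithm can make comparable progress.

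### 1.1 Main Contributions

1. **An optimal trade-off for positive coefficients.** For every $r$, we give an $r$-round algorithm with $d^{O(1)}s^{O(L^{1/r})}\log n$ queries (Theorem 4). We prove that $d^{\Omega(1)}s^{\Omega(L^{1/r})}$ queries are necessary (Theorem 7). In particular, polynomial time and query complexity are attainable in $O(\log\log d)$ rounds, and this dependence on $d$ is optimal.
2. **An exponential separation for signed coefficients.** Non-cancelling polynomials can be learned with polynomially many queries in $O(\log d)$ rounds (Theorem 5). They require $\Omega(\log d/\log\log d)$ rounds (Theorem 9).
3. **A lower bound for unweighted hypergraphs.** For each fixed $r$, reconstructing a hypergraph with $n$ vertices and at most $n$ edges in $r$ rounds takes $n^{\Theta((\log n)^{1/r})}$ edge-count queries (Theorem 10).

The table gives the bounds for $s=d=n$. Its last row is classical (see Remark 2).

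| Coefficients | Exponent of $n$ in the $r$-round query complexity | Rounds for polynomially many queries |
|---|---|---|
| Positive | $\Theta((\log n)^{1/r})$ | $\Theta(\log\log n)$ |
| In $\{0,1\}$ | $\Omega((\log n)^{1/r}/r)$, $\ O((\log n)^{1/r})$ | $\Omega\big(\frac{\log\log n}{\log\log\log n}\big)$, $\ O(\log\log n)$ |
| Non-cancelling | $\Omega\big(\frac{\log n}{r\log\log n}\big)$, $\ O\big(1+\frac{\log n\log\log n}{r}\big)$ | $\Omega\big(\frac{\log n}{\log\log n}\big)$, $\ O(\log n)$ |
| Arbitrary | $\Theta(\log n)$ | Not attainable |

### 1.2 Related Works

**Additive queries.** For constant degree, Bshouty and Mazzawi (2010) obtain optimal query complexity in one round. Fourier methods are also non-adaptive, but pay a factor $2^d$ (Amrollahi et al., 2019). Kang et al. (2024) avoid that factor when the support is random. For worst-case supports and unrestricted degree, Chakrabarty and Huang (2012) and Wendler et al. (2021) use $O(sn)$ queries and process the variables one at a time. The closest work is Erginbas et al. (2026). Their algorithms make fewer queries than ours and use many more rounds.

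**Interpolation and moments.** Lemma 1 and the quasipolynomial cost of interpolation with arbitrary coefficients go back to work over $\mathrm{GF}(2)$ by Clausen et al. (1991) and Roth and Benedek (1991). The merging step in Theorem 5 follows the divide-and-conquer approach of Grigoriev, Karpinski and Singer (1990). Recovering atoms from moment matrices is standard (Curto and Fialkow, 1996; Kunis et al., 2016). Repeatedly multiplying and compressing spanning sets is familiar from identity testing (Forbes and Shpilka, 2013). Our algorithm uses these two ideas to decide which moments to request.

**Round lower bounds for other oracles.** Nested hidden sets are a standard source of such bounds (Karp, Upfal and Wigderson, 1988; Balkanski and Singer, 2018). Balkanski, Hanguir and Wang (2022) show that learning hypermatchings with polynomially many edge-detecting queries takes $\Omega(\log\log n)$ rounds. Black, Roy and Soriano (2026) study rounds for reconstruction from nearest-neighbor queries. These results do not transfer to an oracle that returns exact sums. Our constructions must make the inner layers contribute no information to those sums.

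## 2 Preliminaries

Logarithms have base two, and $\binom n{\le t}=\sum_{i\le t}\binom ni$. We assume $2\le d\le n$ and $2\le s\le\binom n{\le d}$, and we put
$$k=\lfloor\log 2s\rfloor,\qquad L=\log(2+d/\log s).$$
Note that $1<L\le2\log d$. The implied constants in the theorems are absolute.

### 2.1 Sparse Polynomials and Rounds

Write $f(x)=\sum_{S\subseteq[n]}F(S)\prod_{i\in S}x_i$. The *monomials* of $f$ are the sets $S$ with $F(S)\ne0$. The target has at most $s$ monomials, each of size at most $d$.

**Definition 1 (Coefficient classes).** The polynomial $f$ is *positive* if $F(S)>0$ for each of its monomials. It is *non-cancelling* if $\sum_{S\in\mathcal X}F(S)\neq0$ for every nonempty family $\mathcal X$ of its monomials.

The second condition is the subset-sum independence assumption of Erginbas et al. (2026).

**Definition 2 (Round complexity).** An *$r$-round algorithm* knows $n,s,d$ and submits at most $r$ batches of evaluation queries. Each batch may depend on the answers to earlier batches. Let $Q^+_r(n,s,d)$ be the least worst-case number of queries of a randomized $r$-round algorithm that recovers every positive target with probability at least $2/3$. Define $Q_r^{\rm nc}(n,s,d)$ in the same way for non-cancelling targets.

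We often replace each variable by a new variable or by the constant $1$, and reduce using $y^2=y$. A query to the result costs one query to $f$. Such a substitution adds up disjoint groups of coefficients. It therefore preserves both coefficient classes and increases neither sparsity nor degree. If $f$ is non-cancelling, the new monomials are exactly the images of the old ones.

**Lemma 1 (Few zeros).** *A nonzero multilinear polynomial with at most $m$ monomials is nonzero at some Boolean point with at most $\log m$ zeros.*

*Proof.* Write $P=P_0+x_nP_1$ and use induction on $n$. If $P_0+P_1\ne0$, set $x_n=1$. Otherwise $P_1=-P_0$, and setting $x_n=0$ leaves a nonzero polynomial with at most $m/2$ monomials. ∎

### 2.2 Queries as Moments

Define a signed measure on the subsets of $[n]$ by $\mu(C)=F([n]\setminus C)$. The value of $f$ at the point with zero set $T$ is
$$\hat\mu(T)=\sum_{C}\mu(C)\chi_T(C),\qquad\text{where }\chi_T(C)=\mathbf 1[T\subseteq C].$$
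We call $\hat\mu(T)$ a *moment of order* $|T|$. Note that $\chi_A\chi_B=\chi_{A\cup B}$.

Suppose that $f$ is positive, and let $\mathcal C$ be the support of $\mu$. Then $\langle u,v\rangle=\sum_{C\in\mathcal C}\mu(C)u(C)v(C)$ is an inner product on $\mathbb R^{\mathcal C}$, and
$$\langle\chi_A,\chi_B\rangle=\hat\mu(A\cup B).\tag{1}$$
Let $V_t\subseteq\mathbb R^{\mathcal C}$ be the span of the $\chi_T$ with $|T|\le t$. If $u$ is orthogonal to $V_k$, then the $s$-sparse measure $u\mu$ has no nonzero moment of order at most $k$. Lemma 1 gives $u=0$. Hence
$$V_k=\mathbb R^{\mathcal C}.\tag{2}$$

## 3 Algorithms

We first learn a positive polynomial in $w$ variables at a cost that depends on $w$. We then make $w$ independent of $n$ without spending a round. Finally, we treat signed coefficients.

### 3.1 Gram Sparse Möbius Transform

There are $\binom w{\le k}$ moments of order at most $k$, but each $V_t$ has dimension at most $s$. The Gram Sparse Möbius Transform (GSMT) keeps only a basis of $V_t$, and multiplies $t$ by $b$ in each round.

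> **Algorithm 1: GSMT**
>
> **Input:** an oracle for a positive $s$-sparse polynomial in $w$ variables, and positive integers $t,b,r$ with $tb^{r-1}\ge k$.
>
> 1. Let $\mathcal A_1$ consist of all subsets of $[w]$ of size at most $t$.
> 2. For $j=1,\dots,r$:
>    - Query $\hat\mu(A\cup A')$ for all $A,A'\in\mathcal A_j$. If $j=r$, include $\hat\mu(A\cup A'\cup\{i\})$ for all $i\in[w]$ in the same batch.
>    - Let $\mathcal B_j\subseteq\mathcal A_j$ index a column basis of the matrix $[\hat\mu(A\cup A')]$. If this matrix is zero, return $0$.
>    - Let $\mathcal A_{j+1}$ consist of all unions of $b$ members of $\mathcal B_j$, with repetition allowed.
> 3. With $B,B'$ ranging over $\mathcal B_r$, form $G=[\hat\mu(B\cup B')]$, $G_i=[\hat\mu(B\cup B'\cup\{i\})]$ and the vector $g=[\hat\mu(B)]$.
> 4. Start a list with the pair $(\emptyset,G^{-1}g)$. For $i=1,\dots,w$, replace each pair $(C,u)$ by $(C\cup\{i\},G^{-1}G_iu)$ and $(C,u-G^{-1}G_iu)$. Discard pairs whose vector is zero.
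> 5. For each remaining pair $(C,u)$, return the monomial $[w]\setminus C$ with coefficient $g^\top u$.

**Lemma 2 (Basis growth).** *GSMT is correct. It uses $r$ rounds and at most $(w+1)\big(\binom w{\le t}^2+rs^{2b}\big)$ queries. Its number of arithmetic operations is polynomial in this bound.*

*Proof.* We claim that the functions $\chi_A$ with $A\in\mathcal A_j$ span $V_\tau$, where $\tau=tb^{j-1}$. This holds for $j=1$. Assume it for $j$. By (1) and positive definiteness, the columns of the queried matrix satisfy exactly the same linear relations as the functions $\chi_A$. So $\mathcal B_j$ indexes a basis of $V_\tau$, and $|\mathcal B_j|\le s$. Products of $b$ elements of $V_\tau$ span $V_{b\tau}$. By multilinearity, so do products of $b$ basis elements. This proves the claim, and it shows that $|\mathcal A_{j+1}|\le s^b$.

By (2), $\mathcal B_r$ indexes a basis of $\mathbb R^{\mathcal C}$. In this basis, $G^{-1}g$ represents the constant function $1$, and $G^{-1}G_i$ represents multiplication by $\chi_{\{i\}}$. After iteration $i$ of Step 4, the vector paired with $C$ therefore represents the indicator of $\{C'\in\mathcal C:C'\cap[i]=C\}$. At most $s$ of these vectors are nonzero. At the end they represent the indicators of single atoms, and $g^\top u=\langle 1,\mathbf 1_{\{C\}}\rangle=\mu(C)$. ∎

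**Remark 1 (An explicit version).** Take a $d$-disjunct family of tests $Z_1,\dots,Z_w\subseteq[n]$ with $w=O(d^2\log n)$, as constructed by Porat and Rothschild (2008) and used in PASMT. Substitute $x_i=\prod_{j:i\in Z_j}y_j$. Each monomial becomes the set of tests that it meets, from which it can be decoded. GSMT with $t=1$ and $b=2$ is then a deterministic polynomial-time algorithm with $\mathrm{poly}(s,d,\log n)$ queries and $\log\log s+O(1)$ rounds.

### 3.2 Reducing the Number of Variables

To be optimal for all parameters, we need a stronger reduction. From now on let
$$w=2\lceil(d+k)^2/k\rceil,\qquad\text{so that}\qquad k\le w\le4^{L+1}k.\tag{3}$$
For $h:[N]\to[w]$, write $P_h(y)=P(y_{h(1)},\dots,y_{h(N)})$. Hashing variables is a standard device. Here there may be far fewer buckets than relevant variables, so we cannot ask any single map to be collision-free.

**Lemma 3 (Hashing).** *For every $N\ge2$, there is a list of $O(s^7d\log N)$ maps $h:[N]\to[w]$ with the following property. Every nonzero $2s$-sparse polynomial $P$ of degree at most $d$ has $P_h\neq0$ for some $h$ in the list. Such a list can be sampled in polynomial time with success probability at least $0.9$.*

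*Proof (sketch).* A random map is injective on a fixed monomial of $P$ with probability $s^{-O(1)}$. If the bucket width is also random, Lemma 1 shows that the image of this monomial escapes cancellation with probability $s^{-O(1)}$. The full proof is in Appendix A.1. ∎

**Theorem 4 (GSMT correctness and complexity).** *For every $r\ge1$, a deterministic $r$-round algorithm learns all positive targets with*
$$d^{O(1)}\,s^{O(L^{1/r})}\log n$$
*queries. A randomized $r$-round algorithm attains the same bound with a number of arithmetic operations polynomial in $n$ and this bound. In particular, $(sd)^{O(1)}\log n$ queries suffice in $\lceil\log L\rceil$ rounds.*

*Proof (sketch).* Run GSMT on all the polynomials $f_h$ in parallel, with $b\approx L^{1/r}$ and $t\approx kb/L$. This choice balances the first round against the later ones. Appendix A.2 gives the calculation and the efficient decoder. ∎

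### 3.3 Signed Coefficients

Without positivity, the Gram matrix can be singular even when the functions $\chi_A$ are independent. We instead merge blocks of variables.

**Theorem 5 (Signed upper bounds).** *There are deterministic algorithms that learn:*

- *(a) non-cancelling targets with $(sd)^{O(1)}\log n$ queries in $O(L)$ rounds;*
- *(b) non-cancelling targets with $d^{O(1)}s^{O(1+L(\log k)/r)}\log n$ queries in $r$ rounds, for every $r\ge1$;*
- *(c) targets with arbitrary real coefficients with $d^{O(1)}s^{O(L)}\log n$ queries in one round.*

*Proof (sketch).* The projections of the monomials onto two blocks leave at most $s^2$ candidates on their union. One round determines the coefficients of these candidates. By Lemma 1, the projections onto all unions of $k$ blocks determine the projection onto any larger union. See Appendix A.3. ∎

## 4 Lower Bounds

Counting gives
$$Q_r^{\rm nc}\ge Q_r^+\ge\max\{s,d\}.\tag{4}$$
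Indeed, a single monomial in $d$ variables has $2^d$ possibilities and gives binary answers, so $2^Q\ge\frac23 2^d$. A fixed set of $s$ monomials with coefficients in $[W]$ gives $(sW+1)^Q\ge\frac23W^s$ for every $W$.

Our hard instances are random measures $\mu$ on the subsets of a ground set $U_0\subseteq[n]$ with $|U_0|\le d$. The corresponding target is $\sum_C\mu(C)\prod_{i\in U_0\setminus C}x_i$, and its evaluations are the moments of $\mu$.

**Lemma 6 (Layered instances).** *Let $\mu$ and secrets $\sigma_1,\dots,\sigma_r$ be jointly distributed. For each $j\in[r]$, let $t_j$ be an integer and let $U_j\subseteq U_0$ be determined by $\sigma_1,\dots,\sigma_j$. Call a set $T$ "$j$-revealing" if $T\subseteq U_j$ and $|T|>t_j$. Suppose that:*

1. *if $T$ is not $j$-revealing, then $\hat\mu(T)$ is determined by $T,\sigma_1,\dots,\sigma_j$;*
2. *given $\sigma_1,\dots,\sigma_{j-1}$, each fixed $T$ is $j$-revealing with probability at most $\varepsilon$;*
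3. *no function of $\sigma_1,\dots,\sigma_r$ equals $\mu$ with probability greater than $1/2$.*

*Then an $r$-round algorithm that recovers $\mu$ with probability at least $2/3$ needs at least $1/(6\varepsilon)$ queries.*

*Proof.* Fix the algorithm's coins so that it succeeds with probability at least $2/3$ over $\mu$. We may assume that it makes at most $Q$ queries on every sequence of answers. Simulate it, answering round $j$ by the function in condition 1, and answering $0$ to $j$-revealing queries.

The simulated queries of round $j$ depend only on $\sigma_1,\dots,\sigma_{j-1}$. By condition 2, the probability that some round $j$ contains a $j$-revealing query is at most $Q\varepsilon$. Outside this event, the simulation agrees with the real run. The simulated output is a function of the secrets, so $2/3\le1/2+Q\varepsilon$. ∎

### 4.1 Positive Coefficients

**Theorem 7 (Optimality of GSMT).** *For all $n,s,d$ and $r\ge1$,*
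$$Q_r^+(n,s,d)\ge\max\big\{d,\ s^{L^{1/r}/64}\big\}.$$
*When $s=d=n$, polynomial query complexity therefore requires $\Omega(\log\log d)$ rounds.*

*Proof (sketch).* Let $\Delta$ be a downward-closed family of sets. For small $\eta>0$, the numbers $\eta^{|T|}\mathbf 1[T\in\Delta]$ are the moments of a positive measure supported on $\Delta$. An exact additive query then reveals only membership in $\Delta$. We take $\Delta$ to consist of the subsets of $U_j$ of size at most $t_j$, for a random decreasing chain $U_j$ and growing thresholds $t_j$. See Appendix A.4. ∎

### 4.2 Non-Cancelling Coefficients

We now build a much longer chain. Each inner layer will be a signed measure whose moments of order at most $t$ vanish, with the same $t$ for all layers. Such a layer has total mass zero, so it cancels when taken alone. The task is to overlap the layers so that their sum is non-cancelling and still sparse.

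**The ground set.** Let $t$ be large, and let $q$ be a prime with $t^9\le q\le2t^9$. Let $U_0=[q^t]$, and fix vectors $v_i\in\mathbb F_q^{4t}$ for $i\in U_0$ such that
$$\text{any two are linearly independent, and any }t+1\text{ have rank greater than }t/2.\tag{5}$$
This is a form of subspace-evasive set (see Dvir and Lovett, 2012). Random vectors have this property, as we check in Appendix A.5. Let $\mathcal L$ be the space of linear forms on $\mathbb F_q^{4t}$, viewed as functions on $U_0$. Draw $\ell_1,\ell_2,\ldots\in\mathcal L$ independently and uniformly, and put $U_j=U_{j-1}\cap\ell_j^{-1}(0)$.

**The layers.** Let $\mathcal P$ consist of the subsets of the plane $\mathbb F_q^2$ that have at most $2t$ points or are unions of at most $t$ parallel lines. Define
$$\mathcal S_j=\{U_j\cap\ell^{-1}(B):\ell\in\mathcal L,\ B\subseteq\mathbb F_q,\ |B|\le t\},$$
$$\mathcal N_j=\{U_{j-1}\cap(\ell,\ell_j)^{-1}(A):\ell\in\mathcal L,\ A\in\mathcal P\}.$$
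Taking $A=B\times\mathbb F_q$ and $A=B\times\{0\}$ shows that $\mathcal S_{j-1}\cup\mathcal S_j\subseteq\mathcal N_j$.

We use the following theorem of Nisan and Smolensky (see Buhrman and de Wolf, 2002). *A function $\{0,1\}^m\to\{0,1\}$ of real degree at most $t$ has a decision tree of depth at most $2t^4$.*

**Lemma 8 (Propagation).** *Let $p$ be a real linear combination of the functions $\chi_T$ with $|T|\le t$. If $p$ takes values in $\{0,1\}$ on $\mathcal N_j$ and vanishes on $\mathcal S_{j-1}$, then $p$ vanishes on $\mathcal N_j$.*

*Proof.* Fix $\ell\in\mathcal L$. For every $A\subseteq\mathbb F_q^2$, put $g(A)=p(U_{j-1}\cap(\ell,\ell_j)^{-1}(A))$. This is a polynomial of degree at most $t$ in the indicator vector of $A$. We show that $g=0$.

A multilinear polynomial of degree at most $D$ that vanishes at all Boolean points of weight at most $D$ is zero. Since $g^2-g$ vanishes whenever $|A|\le2t$, the function $g$ takes values in $\{0,1\}$ on all sets $A$.

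Next fix a direction in the plane, with lines $\{(x,y):\alpha x+\beta y=c\}$. On unions of these lines, $g$ is a polynomial of degree at most $t$ in $q$ Boolean variables. A union of at most $t$ of the lines gives a member of $\mathcal S_{j-1}$, because $\alpha\ell+\beta\ell_j\in\mathcal L$. So this polynomial is zero. Hence $g$ vanishes on every union of parallel lines.

Suppose that $g(A)=1$. The decision tree provides a set $Z$ of at most $2t^4$ points such that $g(A')=1$ whenever $A'\cap Z=A\cap Z$. Pairs of points in $Z$ determine fewer than $2t^8\le q$ of the $q+1$ directions. Choose another direction, and let $A'$ be the union of the lines in that direction through $A\cap Z$. Then $A'\cap Z=A\cap Z$, so $g(A')=1$. This is a contradiction. ∎

**Theorem 9 (Signed lower bound).** *For all large $n$ and all $r\ge1$,*
$$Q_r^{\rm nc}(n,n,n)\ge n^{\Omega(\log n/(r\log\log n))}.$$
*When $s=d=n$, polynomial query complexity therefore requires $\Omega(\log d/\log\log d)$ rounds.*

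*Proof (sketch).* Put generic weights on $\mathcal S_0$. On each $\mathcal N_j$, add a generic measure whose moments of order at most $t$ vanish. A family with sum zero must avoid $\mathcal S_0$, and its indicator must have degree at most $t$ on each $\mathcal N_j$. Lemma 8 then forces the family to be empty. There are about $t$ layers, and advancing $a$ layers in one round takes about $q^{at/2}$ queries. See Appendix A.5. ∎

**Remark 2 (Arbitrary coefficients).** Erginbas et al. (2026) also ask whether an assumption against cancellation is necessary. The classical zero-testing argument shows that it is. Let $u=\lfloor\log s\rfloor$ and suppose that $d\ge 2\log s$. The indicator of a point of $\{0,1\}^d$ with $u$ zeros has $2^u\le s$ monomials. Finding that point takes $\Omega\big(\binom du\big)$ queries, however many rounds are allowed. Together with (4), which also covers $d<2\log s$, this gives a lower bound of $d^{\Omega(1)}s^{\Omega(L)}$. The bound matches Theorem 5(c).

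## 5 Application to Hypergraph Reconstruction

Theorems 4 and 7 determine the trade-off for hypergraphs of rank $d$ with $s$ positively weighted edges. With $d=n$, they also apply to a coverage function $c$ given by $n$ subsets of a weighted universe of size $s$. Indeed, $c([n])-c(T)$ is the value of a positive $s$-sparse polynomial at the point with zero set $T$. For universes of polynomial size, the reconstruction problem of Chakrabarty and Huang (2012) therefore takes $\Theta(\log\log n)$ rounds with polynomially many queries.

The instances in Theorem 7 have weights of very different sizes. Almost the same lower bound holds when all weights are $1$.

**Theorem 10 (Edge-count queries).** *Any randomized $r$-round algorithm that, with probability at least $2/3$, reconstructs unweighted hypergraphs with $n$ vertices and at most $n$ distinct edges needs at least*
$$\tfrac16\,n^{(\log n)^{1/r}/(64r)}$$
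*queries. Polynomial query complexity therefore requires $\Omega(\log\log n/\log\log\log n)$ rounds.*

*Proof (sketch).* We hide a smaller hard instance among decoy copies placed along a random coset of a Reed–Solomon code. The low-order edge counts are the same for every coset. Repeating this $r$ times gives a layered instance. See Appendix A.6. ∎

## 6 Conclusion and Open Questions

For positive sparse polynomials, we determined the query complexity for every number of rounds, up to a constant power and a factor of $\log n$. Polynomial query complexity takes $\Theta(\log\log d)$ rounds. Under non-cancellation alone, it takes $(\log d)^{1-o(1)}$ rounds.

**Open questions.**

- **The remaining gaps.** Our round bounds differ by a factor of $\log\log d$ for non-cancelling coefficients, and by a factor of $\log\log\log n$ for unweighted hypergraphs.
- **Nearly linear query complexity.** The polynomial in Theorem 4 has large degree. We do not know whether $(sd)^{1+o(1)}\log n$ queries are compatible with $(\log\log d)^{O(1)}$ rounds for positive targets.
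- **Precision.** GSMT computes ranks exactly. We do not know how the trade-off changes when answers are approximate.

## A Missing Proofs

### A.1 Proof of Lemma 3

Put $m=w/2$, so that $m\ge2d$ and $m\ge d^2/k$. For $k\le j\le2k$, let $\beta_j=j/(2km)$. To sample $h$, choose $j$ uniformly from this range. Cut $[0,1)$ into intervals of length $\beta_j$, called *full buckets*, and at most one shorter interval. There are at most $w$ buckets. Send each variable to the bucket of an independent uniform point.

*Step 1: One polynomial survives with probability at least $(2s)^{-5}$.* Fix a nonzero $2s$-sparse $P$ of degree at most $d$, with coefficients $F$, and fix a monomial $S$ of $P$. For each $j$, the elements of $S$ land in distinct full buckets with probability at least
$$(1-d\beta_j)^d\ge(1-d/m)^d\ge4^{-d^2/m}\ge4^{-k}.$$

Condition on this event. Define $\varphi:[N]\to S\cup\{\bot\}$ by $\varphi(i)=a$ if $h(i)=h(a)$ with $a\in S$, and $\varphi(i)=\bot$ otherwise. Then $\varphi$ is the identity on $S$. Its other values are independent, and each equals any given $a\in S$ with probability $\beta_j$. Call this law $\mathcal D_j$. The coefficient of $h(S)$ in $P_h$ is
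$$c(\varphi)=\sum_{S':\,\varphi(S')=S}F(S').$$

We couple the laws $\mathcal D_j$. Draw $\varphi^*\sim\mathcal D_{2k}$ and independent uniform labels $\lambda(i)\in[2k]$ for $i\notin S$. For $Y\subseteq[2k]$, obtain $\varphi_Y$ from $\varphi^*$ by sending to $\bot$ every $i\notin S$ with $\lambda(i)\notin Y$. For $|Y|\ge k$, the map $\varphi_Y$ has law $\mathcal D_{|Y|}$. Moreover,
$$c(\varphi_Y)=\sum_{S':\,\varphi^*(S')=S}F(S')\,\mathbf 1[\lambda(S'\setminus S)\subseteq Y].$$
This is a $2s$-sparse polynomial in the indicator vector of $Y$. Its value at $Y=\emptyset$ is $F(S)\ne0$. By Lemma 1, it is nonzero at some $Y$ with $|Y|\ge k$.

There are at most $4^k$ such sets $Y$, so one of them satisfies $\Pr[c(\varphi_Y)\ne0]\ge4^{-k}$. The sampler chooses $j=|Y|$ with probability $1/(k+1)\ge2^{-k}$. Therefore
$$\Pr[P_h\ne0]\ge2^{-k}4^{-k}4^{-k}\ge(2s)^{-5}.$$

*Step 2: All polynomials survive.* Fix a nonempty family of at most $2s$ monomials of degree at most $d$. There are at most $(N+1)^{2sd}$ such families. Consider the space of polynomials supported on the family and killed by all maps sampled so far. While this space is nonzero, Step 1 shows that each new map lowers its dimension with conditional probability at least $(2s)^{-5}$.

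Sample $2s$ groups of $M$ maps each. The space remains nonzero with probability at most $2s\exp(-M/(2s)^5)$. For a suitable $M=O(s^6d\log N)$, the union bound over all families is at most $0.1$. ∎

### A.2 Proof of Theorem 4

*Query complexity.* We may assume $r\le\lceil\log L\rceil$, since $L^{1/r}\le2$ at that value. Put $\kappa=L^{1/r}$, $b=\lceil\kappa\rceil$ and $t=\lceil k\kappa/L\rceil$. Then $tb^{r-1}\ge k$ and $k/L\le t\le k\le w$. By (3),
$$\log\binom w{\le t}\le t\log\frac{ew}t\le\Big(\frac{k\kappa}L+1\Big)\log\big(e\,4^{L+1}L\big)=O(\kappa\log s+\log d).$$
By Lemma 2, GSMT learns a positive $s$-sparse polynomial in $w$ variables with $d^{O(1)}s^{O(\kappa)}$ queries. Fix a list from Lemma 3 with $N=n$, and learn all the polynomials $f_h$ in parallel. This gives the stated query bound.

*Correctness.* Two targets with the same images $f_h$ differ by a $2s$-sparse polynomial of degree at most $d$ that is killed by every $h$. They are therefore equal. The deterministic algorithm returns the unique consistent target.

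*Time complexity.* For efficient decoding, let $N=10(sd)^2$ and draw a uniform map $\pi:[n]\to[N]$. With probability at least $0.95$, it is injective on the at most $sd$ variables that occur in $f$. Sample a list from Lemma 3 for this $N$. Both steps succeed with probability at least $0.85$.

Give the original variables distinct labels of $\lceil\log n\rceil$ bits, and prepend a bit equal to $1$ in position $0$. For each bit position $a$ and each $0\le i\le N$, define $f^{a,i}$ as follows. Substitute $x_v=z_{\pi(v)}$ if bit $a$ of $v$ is $1$ and $\pi(v)\le i$. Substitute $x_v=1$ otherwise. Learn all the polynomials $(f^{a,i})_h$ in parallel by GSMT. There are $(sd)^{O(1)}\log n$ of them.

No further queries are needed. The polynomial $f^{a,0}$ is a known constant. Setting $z_i=1$ in $f^{a,i}$ gives $f^{a,i-1}$. By positivity, every monomial of $f^{a,i}$ is therefore $S$ or $S\cup\{i\}$ for some monomial $S$ of $f^{a,i-1}$. Keep the candidates of size at most $d$. The known images $(f^{a,i})_h$ give a linear system in at most $2s$ unknown coefficients, and Lemma 3 makes its solution unique. By induction on $i$, we recover every $f^{a,N}$.

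The polynomial $f^{0,N}$ is $f$ with its variables renamed. If $x_v$ occurs in $f$, then $z_{\pi(v)}$ occurs in $f^{a,N}$ exactly when bit $a$ of $v$ is $1$. This recovers the original names. ∎

### A.3 Proof of Theorem 5

By Lemma 3, it suffices to learn each polynomial $P=f_h$ in $w$ variables.

*Part (c).* Query all points with at most $k$ zeros. By Lemma 1, these values distinguish any two $s$-sparse polynomials. By (3), there are at most $(ew/k)^k=s^{O(L)}$ such points.

*Part (a).* For $Y\subseteq[w]$, let $P^Y$ be $P$ with the variables outside $Y$ set to $1$. Suppose that $P^Y$ and $P^{Y'}$ are known. By non-cancellation, every monomial of $P^{Y\cup Y'}$ is the union of a monomial of $P^Y$ and a monomial of $P^{Y'}$. Query $P^{Y\cup Y'}$ at the indicator vectors of these at most $s^2$ candidates. When the candidates are ordered by size, the resulting linear system is unitriangular. So one round determines $P^{Y\cup Y'}$.

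Partition $[w]$ into $\lceil w/k\rceil$ blocks of size at most $k$. In the first round, learn $P^Y$ for each block $Y$ from all of its at most $2^k$ values. Then merge the blocks in pairs. By (3), this takes $O(L)$ rounds and $O(ws^2)$ queries.

*Part (b).* Let $p=\lfloor(r-1)/\lceil\log k\rceil\rfloor$. If $p=0$, part (c) gives the bound. Otherwise put $B=\lceil(w/k)^{1/p}\rceil$, and learn the initial blocks as in part (a).

In one phase, collect the current blocks into groups of $Bk$, with at most one smaller group. Within each group, learn $P^Y$ for every union $Y$ of at most $k$ blocks. Pairwise merging does this in $\lceil\log k\rceil$ rounds, with at most $(eB)^ks^2$ queries per group. Let $Z$ be the union of a group. We now know $P^Z$ at every point with at most $k$ zeros, so Lemma 1 determines $P^Z$. The sets $Z$ become the new blocks.

After at most $\min\{p,w\}$ phases, one block remains. The total number of queries is $O(w^2s^2(eB)^k)=d^{O(1)}s^{O(1+L/p)}$, and $1/p=O((\log k)/r)$. ∎

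### A.4 Proof of Theorem 7

Put $\kappa=L^{1/r}$. If $\kappa<8$, the theorem follows from (4). The same is true if $\log s<8$, since then $s^\kappa\le2^{8L}\le d^{16}$. So assume that $\kappa\ge8$ and $\log s\ge8$.

*Step 1: The chain.* Let $u=\lfloor(\log s)/4\rfloor\ge2$ and $b=\lfloor\kappa/2\rfloor\ge4$. For $0\le j<r$, put
$$\lambda_j=b^{r-j},\qquad n_j=u\,2^{\lambda_j},\qquad t_j=\lfloor u/\lambda_j\rfloor.$$
Put $n_r=u$ and $t_r=u-1$. Since $\lambda_0\le L/2$ and $2^{L/2}\le2^L-2=d/\log s$, we have $n_0\le d$.

Let $U_0=[n_0]$. For $j\in[r]$, let $\sigma_j=U_j$ be a uniform $n_j$-subset of $U_{j-1}$, and let
$$\Delta_j=\{T\subseteq U_j:|T|\le t_j\}.$$
The set $U_r$ lies in none of these families, since every $t_j$ is less than $u$. Let $\Delta$ be $\Delta_1\cup\dots\cup\Delta_r$, with $U_r$ added according to an independent fair coin. In both cases $\Delta$ is downward closed.

*Step 2: Sparsity.* The function $x\mapsto(en_j/x)^x$ increases on $(0,n_j]$. For $j<r$ with $t_j\ge1$, we therefore have
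$$|\Delta_j|\le\big(e\lambda_j2^{\lambda_j}\big)^{u/\lambda_j}\le2^{3u}.$$
There are at most $u$ such indices, since their values $\lambda_j$ are distinct integers in $[u]$. The other indices $j<r$ contribute only the empty set. Hence $|\Delta|\le u2^{3u}+2^u\le2^{4u}\le s$.

*Step 3: Positivity.* Let $\eta=1/(2d)$ and
$$\mu(C)=\sum_{T\in\Delta,\ T\supseteq C}(-1)^{|T\setminus C|}\eta^{|T|}.$$
Möbius inversion gives $\hat\mu(T)=\eta^{|T|}\mathbf 1[T\in\Delta]$. If $C\notin\Delta$, then $\mu(C)=0$. If $C\in\Delta$, then
$$\mu(C)\ge\eta^{|C|}\big(2-(1+\eta)^d\big)>0.$$
So the target is positive and $s$-sparse.

*Step 4: The conditions of Lemma 6.* Suppose that $T$ is not $j$-revealing. If $T\subseteq U_j$, then $T\in\Delta_j$. Otherwise $T$ is neither $U_r$ nor a member of any $\Delta_i$ with $i\ge j$. In both cases, $T\in\Delta$ exactly when $T\in\Delta_1\cup\dots\cup\Delta_j$. This gives condition 1.

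Given the earlier secrets, a fixed set is $j$-revealing with probability at most $(n_j/n_{j-1})^{t_j+1}$. For $j<r$, this equals $2^{-(b-1)\lambda_j(t_j+1)}\le2^{-(b-1)u}$. For $j=r$, it equals $2^{-bu}$. This gives condition 2, and the fair coin gives condition 3.

Finally, $(b-1)u\ge6$, $b-1\ge\kappa/4$ and $u\ge(\log s)/8$. Therefore
$$Q_r^+\ge2^{(b-1)u}/6\ge2^{(b-1)u/2}\ge s^{\kappa/64}.\qquad∎$$

### A.5 Proof of Theorem 9

Let $t$ be the largest integer with $(2t^9)^{10t}\le n$, and use the notation of Section 4.2. Then $t=\Theta(\log n/\log\log n)$ and $q^t=n^{\Theta(1)}$. If $r\ge t$, the theorem follows from (4). Otherwise put $a=\lfloor(t-1)/r\rfloor$ and $R=ar+1\le t$.

*Step 1: The vectors exist.* Choose the $v_i$ independently and uniformly. Some pair is dependent with probability at most $q^{2t}q^{1-4t}$. If $t+1$ vectors have rank at most $t/2$, then some $\lfloor t/2\rfloor$ of them span the others. There are at least $(t+1)/2$ others, and each lies in that span with probability at most $q^{-7t/2}$. By a union bound, this happens for some $t+1$ vectors with probability at most $(2q^tq^{-7t/4})^{t+1}$. Both bounds tend to zero, so vectors satisfying (5) exist.

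*Step 2: The measure.* Let $W_0$ be the space of all signed measures on $\mathcal S_0$. For $j\in[R]$, let $W_j$ be the space of signed measures on $\mathcal N_j$ whose moments of order at most $t$ vanish. This space depends only on $\ell_1,\dots,\ell_j$. Given the forms, draw independent standard Gaussian vectors $\delta_j\in W_j$, and put
$$\mu=\delta_0+\delta_1+\dots+\delta_R.$$
We have $|\mathcal L|=q^{4t}$ and $|\mathcal P|\le(q^2+1)^{2t}+(q+1)^{t+1}\le q^{5t}$. So $\mu$ has at most $tq^{9t}\le q^{10t}\le n$ atoms. Its ground set has $q^t\le n$ elements.

*Step 3: Non-cancellation.* Fix the forms and a nonempty family $\mathcal X\subseteq\mathcal N_1\cup\dots\cup\mathcal N_R$. The sum $\sum_{C\in\mathcal X}\mu(C)$ is a centered Gaussian. Suppose that its variance is zero. Then $\mathbf 1_{\mathcal X}$ is orthogonal to every $W_j$ in the standard inner product.

For $j=0$, this means that $\mathcal X\cap\mathcal S_0=\emptyset$. For $j\ge1$, the orthogonal complement of $W_j$ in $\mathbb R^{\mathcal N_j}$ is spanned by the $\chi_T$ with $|T|\le t$. So $\mathbf 1_{\mathcal X}$ agrees on $\mathcal N_j$ with a linear combination of these functions. If $\mathcal X$ avoids $\mathcal S_{j-1}$, then Lemma 8 shows that it avoids $\mathcal N_j$, and hence $\mathcal S_j$. By induction $\mathcal X$ is empty, a contradiction.

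There are finitely many families $\mathcal X$, so $\mu$ is non-cancelling almost surely.

*Step 4: Each round reveals at most $a$ layers.* Let $\sigma_i$ consist of the pairs $(\ell_j,\delta_j)$ with $(i-1)a<j\le ia$, and include $\delta_0$ in $\sigma_1$. We apply Lemma 6 with the sets $U_a,U_{2a},\dots,U_{ra}$ and with all thresholds equal to $t$.

For $j>ia$, the measure $\delta_j$ is supported on subsets of $U_{ia}$, and its moments of order at most $t$ vanish. So $\hat\delta_j(T)=0$ unless $T$ is $i$-revealing. This gives condition 1.

If $|T|>t$, then by (5) a uniform form vanishes on $T$ with probability at most $q^{-t/2}$. The $a$ forms in $\sigma_i$ are independent of each other and of the earlier secrets. This gives condition 2 with $\varepsilon=q^{-at/2}$.

*Step 5: The last layer is unknown.* By (5), the events $\{i\in U_{ar}\}$ are pairwise independent. The expected size of $U_{ar}$ is $q^{t-ar}\ge q$. By Chebyshev's inequality, $|U_{ar}|\ge q/2>t$ with probability at least $1-4/q$.

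On this event, choose $t+1$ elements of $U_{ar}$. Since $q>\binom{t+1}2$, some form $\ell$ takes distinct values on them. For any $\ell_R$, the fibers of $(\ell,\ell_R)$ in $U_{ar}$ through these elements are disjoint nonempty sets $D_1,\dots,D_{t+1}$. All their unions belong to $\mathcal N_R$.

Give the set $\bigcup_{i\in I}D_i$ weight $(-1)^{|I|}$, for each $I\subseteq[t+1]$. A set $T$ of size at most $t$ misses some $D_i$. Toggling that index pairs off the terms of the moment at $T$, so the moment is zero. Hence $W_R\ne\{0\}$, and $\delta_R$ takes any prescribed value with conditional probability zero.

A function of the secrets thus equals $\mu$ with probability at most $4/q\le1/2$. This gives condition 3. Since $a\ge(t-1)/(2r)$, Lemma 6 yields
$$Q_r^{\rm nc}(n,n,n)\ge q^{at/2}/6=n^{\Omega(t/r)}.\qquad∎$$

### A.6 Proof of Theorem 10

Let $B=\lfloor(\log n)^{1/r}/8\rfloor$. If $B<2$, the claimed bound is less than $n$, and it follows by counting the hypergraphs with at most one edge. So assume that $B\ge2$.

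*Step 1: Parameters.* Put
$$a=\Big\lfloor\frac{\log n}{2rB^{r-1}}\Big\rfloor,\qquad\tau_j=B^j,\qquad q_j=2^{aB^{r-j}},\qquad n_r=2\tau_r,\qquad n_{j-1}=n_jq_j.$$
Since $\log n\ge8^rB^r$ and $8^r\ge8r^2$, we have $a\ge4rB\ge\log n_r$. For $j\in[r]$, it follows that
$$\log n_j\le a+\sum_{i=j+1}^raB^{r-i}\le aB^{r-j}.$$
Hence $n_j\le q_j$, and $n_0\le q_1^2\le n$.

*Step 2: The families.* For $j=r,\dots,0$, we construct a random family $\mathcal F_j$ of distinct subsets of $[n_j]$, each with weight $1$. Its members will have at least $\tau_r$ elements. Its moments of order less than $\tau_j$ will be the same for every outcome.

Toss a fair coin to choose a parity. Let $\mathcal F_r$ consist of the sets $C\cup\{\tau_r+1,\dots,2\tau_r\}$, where $C\subseteq[\tau_r]$ has size of that parity. A moment depends on the coin only if its set contains $[\tau_r]$. So both properties hold for $j=r$.

Given $\mathcal F_j$, identify $[n_{j-1}]$ with $[n_j]\times\mathbb F_{q_j}$. For $z\in\mathbb F_{q_j}^{n_j}$, let $\mathcal F^z$ denote the image of a family $\mathcal F$ under $i\mapsto(i,z_i)$. Let $\mathcal R$ be the Reed–Solomon code of length $n_j$ and dimension $\tau_{j-1}$ over $\mathbb F_{q_j}$. Fix in advance one possible outcome $\mathcal G$ of $\mathcal F_j$. Draw an independent uniform $\sigma_j\in\mathbb F_{q_j}^{n_j}$, and put
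$$\mathcal F_{j-1}=\mathcal F_j^{\sigma_j}\ \cup\bigcup_{c\in\mathcal R\setminus\{0\}}\mathcal G^{\sigma_j+c}.$$
Distinct codewords agree in fewer than $\tau_{j-1}\le\tau_r$ positions. So no set belongs to two of these copies.

Let $|T|<\tau_{j-1}$. If two elements of $T$ have the same first coordinate, the moment at $T$ is zero. Otherwise $T$ lies in the graph of $\sigma_j+c$ for exactly $q_j^{\tau_{j-1}-|T|}$ codewords $c$. Each of these copies contributes the moment of $\mathcal F_j$ or $\mathcal G$ at the projection of $T$ to $[n_j]$. By induction, these moments are equal and are not random. This proves both properties for $j-1$.

The final family satisfies
$$\log|\mathcal F_0|\le\tau_r+\sum_{j=1}^r\tau_{j-1}\log q_j=B^r+raB^{r-1}\le\log n.$$
The edges of the hidden hypergraph are the complements in $[n_0]$ of the members of $\mathcal F_0$.

*Step 3: The conditions of Lemma 6.* Let $U_j\subseteq[n_0]$ be the image of $[n_j]$ under the successive embeddings given by $\sigma_j,\dots,\sigma_1$, and let $t_j=\tau_j-1$. The family $\mathcal F_0$ consists of a copy of $\mathcal F_j$ inside $U_j$, together with decoys determined by $\sigma_1,\dots,\sigma_j$. If $T$ is not $j$-revealing, that copy contributes either zero or a moment of $\mathcal F_j$ that is not random. This gives condition 1.

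A fixed set with at least $\tau_j$ elements lies in the graph of $\sigma_j$ with probability at most $q_j^{-\tau_j}=2^{-aB^r}$. This gives condition 2. The parity coin is independent of the secrets and changes $\mathcal F_0$, which gives condition 3.

The algorithm therefore needs at least $2^{aB^r}/6$ queries, and
$$aB^r\ge\frac{B\log n}{4r}\ge\frac{(\log n)^{1/r}}{64r}\,\log n.\qquad∎$$
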